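# Pseudomonotone equilibrium problems on Hadamard manifolds: a geometric dichotomy for query bounds free of Lipschitz-type constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when pseudomonotone equilibrium problems on a convex body in a Hadamard manifold can be solved with a number of queries independent of the Lipschitz-type constants. The bifunction is convex and 1-Lipschitz in its second variable and only upper semicontinuous in its first. A query fixes the first variable, and the task is to find a point within distance $\delta$ of an $\varepsilon$-solution. We prove that a uniform bound exists for all $\varepsilon,\delta>0$ if and only if the interior of the body contains no totally geodesic submanifold along which the metric splits infinitesimally as a product. On an irreducible symmetric space of noncompact type, of any rank, an extragradient-like cutting algorithm needs $O(\ln^2(1/\varepsilon))$ queries for a fixed body and fixed $\delta$. On a Riemannian product, including the Euclidean plane, no uniform bound exists for small $\varepsilon$ and $\delta$. This remains true for randomized algorithms and for bifunctions that satisfy the Lipschitz-type condition with unspecified constants.

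**MSC:** 90C33; 90C60; 53C20; 53C35

**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Lipschitz-type condition; Query complexity; Hadamard manifold

## 1 Introduction

Convex minimization, saddle point problems and Nash games can all be written as equilibrium problems [1]. Colao et al. [2] carried this formulation to Hadamard manifolds; see also [3] for existence of solutions. Given a closed convex subset $E$ of a Hadamard manifold $\mathbb M$ and a bifunction $S:E\times E\to\mathbb R$ with $S(x,x)=0$, one seeks $x\in E$ such that

$$S(x,y)\ge0,\quad\forall y\in E.\tag{EP}$$

Extragradient methods for (EP) are usually analyzed under the Lipschitz-type condition of Mastroeni [4],

$$S(x,y)+S(y,z)\ge S(x,z)-k_1d^2(x,y)-k_2d^2(y,z),\quad\forall x,y,z\in E.\tag{L}$$

The method of Tran et al. [5] and its manifold version by Cruz Neto et al. [6] need $k_1,k_2$ to choose the stepsize. Chen and Liu [7] and Fan et al. [8] gave adaptive methods for which it suffices that these constants exist. Sharma et al. [9] obtained convergence for monotone bifunctions without Lipschitz continuity. None of these results bounds the work uniformly in $k_1,k_2$. The rates in [10–12], for related classes of problems, depend on Lipschitz-type or smoothness constants. For geodesically convex minimization, negative curvature is known to increase the dimension-independent complexity [13–15].

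The work of Chen and Liu leads to the following question. Once the constants in (L) have been removed from the algorithm, can they also be removed from its cost?

We answer this question for every *convex body* $E$, that is, every compact convex set with nonempty interior. We assume that $S$ is pseudomonotone, convex and 1-Lipschitz in its second variable, and upper semicontinuous in its first. A query at $x$ returns the function $S(x,\cdot)$, and the goal is a point within distance $\delta$ of an $\varepsilon$-solution. The answer depends on whether the interior of $E$ contains a *split leaf*, a totally geodesic submanifold along which the metric looks like a product (Definition 2.4).

- If there is no split leaf, the number of queries can be bounded in terms of $E,\varepsilon,\delta$ alone, and (L) is not needed (Theorem 3.4).
- On an irreducible symmetric space of noncompact type, the bound is $C(E,\delta)\ln^2(1/\varepsilon)$ (Theorem 3.5).
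- If there is a split leaf, then for some fixed $\varepsilon,\delta$ every randomized algorithm needs at least a constant times $\ln k$ queries on the bifunctions satisfying (L) with $k_1=k_2=k$ (Theorem 4.1).

Thus the answer is not decided by the sign of the curvature, the rank, or the presence of flats. It is positive on the positive definite $n\times n$ matrices of determinant one, which contain flats of dimension $n-1$. It is negative on the product of two hyperbolic planes. We count queries only and make no claim about the cost of the computations between them.

Several ingredients come from earlier work. The solution concept is the analogue of near-approximate stationarity, studied by Kornowski and Shamir [16]. Cutting at centerpoints on Hadamard manifolds is due to Rusciano [17]. Anagnostides et al. [18] used an extragradient step to produce deep cuts for Lipschitz variational inequalities in Euclidean space. Our inner loop resembles the search for a Goldstein descent direction [19]. Lemma 2.5 is a version for functions of the key lemma of Lytchak and Petrunin [20], and the lower bound hides information in the manner of Nemirovsky and Yudin [21]. To our knowledge, the dichotomy and the bound on symmetric spaces are new.

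Section 2 collects the geometric tools. Section 3 presents the algorithm and proves the upper bounds. Section 4 contains the lower bound and examples, and Sect. 5 concludes.

## 2 Preliminaries

Throughout, $\mathbb M$ is a smooth $m$-dimensional Hadamard manifold and $E\subset\mathbb M$ is a convex body of diameter $D$. We write $\log_x=\exp_x^{-1}$, and $\gamma_{x,y}:[0,1]\to\mathbb M$ for the geodesic from $x$ to $y$, with image $[x,y]$. Open and closed balls are $B(x,r)$ and $\bar B(x,r)$, and $[a]_+=\max\{a,0\}$. The curvature tensor $R$ is normalized so that $\langle R(a,b)b,a\rangle\le0$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mathbb M$ and $E$, as do the constants in $O(\cdot)$.

We use the following standard facts [22, 23]. The distance is jointly convex and $\log_y$ is 1-Lipschitz. A Jacobi field with $J(0)=0$ satisfies $\|J(t)\|\le t\|J(1)\|$ for $t\in[0,1]$. At an interior point of its domain, a convex 1-Lipschitz function has a sublinear directional derivative, and its subdifferential is a nonempty compact convex subset of the unit ball.

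Let $y\in E$ and $a,b\in T_y\mathbb M$ with $\|a\|,\|b\|\le2D$, and put $x=\exp_ya$. For $\xi\in T_x\mathbb M$ with $\|\xi\|\le1$, let $\hat\xi=(d\exp_y)_a^*\,\xi$. Then $\|\xi\|\le\|\hat\xi\|\le1+C\|a\|$ and

$$\langle\xi,\log_x\exp_yb\rangle=\langle\hat\xi,b-a\rangle+O(\|a\|\,\|b-a\|^2).\tag{1}$$

Indeed, the error is smooth, vanishes to second order at $b=a$, and vanishes when $a=0$.

**Proposition 2.1** ([24, Lemma 1.5 and Theorem 1.6]) *Every nonempty convex set $\Sigma\subset\mathbb M$, closed or not, contains a connected embedded totally geodesic submanifold that is dense and relatively open in $\overline\Sigma$.*

**Proposition 2.2** (cf. [17]) *Every compact convex set $Q$ of positive volume contains a point, called a centerpoint, such that each closed convex subset of $Q$ missing this point has volume at most $\frac m{m+1}\operatorname{vol}Q$.*

*Proof* Any $m+1$ closed convex subsets of $Q$ of larger volume intersect. By Helly's theorem on Hadamard manifolds [25] and compactness, all such subsets have a common point. □

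**Lemma 2.3** *Let $K\subset E$ be closed and convex, and let $y\in K$. Suppose that $\operatorname{conv}(\log_yK)$ contains the ball of radius $\omega$ centered at $v$. Then $\bar B(\exp_y(tv),t\omega/2)\subset K$ for $0<t\le c\omega$. In particular, $K$ has nonempty interior if $\log_yK$ spans $T_y\mathbb M$.*

*Proof* We may assume $t\le1$. Each point of the ball has the form $x=\exp_y(tb)$ with $\|b-v\|\le\omega/2$. Suppose $x\notin K$, and let $\xi$ be the unit gradient of $d(\cdot,K)$ at $x$. For $a\in\log_yK$ we have $\exp_y(ta)\in K$, so (1) gives

$$0>\langle\xi,\log_x\exp_y(ta)\rangle\ge t\langle\hat\xi,a-b\rangle-Ct^2.$$

The right side is affine in $a$, so it is negative on the convex hull. Taking $a=b+\frac\omega2\hat\xi/\|\hat\xi\|$ gives $\omega/2<Ct$, which is false for $t\le c\omega$. □

Fix an interior point $x_0$ of $E$. For every $y\in E$, the set $\log_yE$ contains a ball of radius $c$ centered at $\log_yx_0$. Lemma 2.3 therefore yields

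$$V(r):=\inf_{y\in E}\operatorname{vol}\bigl(E\cap\bar B(y,r)\bigr)\ge cr^m,\quad0<r\le D.\tag{2}$$

**Definition 2.4** A *split leaf* is a connected embedded totally geodesic submanifold $\mathcal L$, not necessarily complete, with $0<\dim\mathcal L<m$ and the following property. Its normal bundle has a parallel orthonormal frame $\nu_1,\dots,\nu_l$ such that $R(\nu_i,u)u=0$ for all $u\in T\mathcal L$.

For example, each open connected piece of $\mathbb M_1\times\{p\}$ in a product $\mathbb M_1\times\mathbb M_2$ with factors of positive dimension is a split leaf.

**Lemma 2.5** *Let $\mathcal L\subset\operatorname{int}E$ be a convex totally geodesic submanifold of positive dimension, without boundary. Let $g$ be convex and Lipschitz on $E$, with $g=0$ on $\mathcal L$ and $\min_Eg<0$. Then the unit directions of steepest descent of $g$ form a parallel normal field $\nu$ on $\mathcal L$, and $R(\nu,u)u=0$ for all $u\in T\mathcal L$.*

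*Proof* For $z\in\mathcal L$, the sublinear function $g'(z;\cdot)$ has a negative minimum $-\sigma(z)$ on the unit ball, attained at a unique vector $\nu(z)$. It vanishes on $T_z\mathcal L$, so it is invariant under translations by $T_z\mathcal L$. Hence $\nu(z)$ is normal.

Let $a\ne z$ be a point of $\mathcal L$ and $\gamma=\gamma_{a,z}$. Let $J$ be the Jacobi field with $J(0)=0$ and $J(1)=\nu(z)$. Convexity of $g$ along the geodesics from $a$ to $\exp_z(s\nu(z))$, $s\downarrow0$, gives

$$g'(\gamma(t);J(t))\le-t\sigma(z),\quad0<t\le1.\tag{3}$$

Since $\|J(t)\|\le t$, we get $\sigma(\gamma(t))\ge\sigma(z)$. Every segment in $\mathcal L$ can be prolonged slightly at both ends, so $\sigma$ is constant. Now (3) forces $\|J(t)\|=t$ and $J(t)=t\,\nu(\gamma(t))$. Consequently $\|J'\|\ge1$ and

$$1=\tfrac12(\|J\|^2)''=\|J'\|^2-\langle R(J,\gamma')\gamma',J\rangle.$$

The curvature term must vanish. As $R(\cdot,\gamma')\gamma'$ is negative semidefinite, $R(J,\gamma')\gamma'=0$. Hence $J''=0$, and $\nu$ is parallel along $\gamma$. This holds along every geodesic of $\mathcal L$, which proves the lemma. □

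**Lemma 2.6** *Let $\mathbb M$ be an irreducible symmetric space of noncompact type. Let $T\subset T_y\mathbb M$ be a subspace with $R(T,T)T\subset T$. Suppose that some nonzero $u\in T$ satisfies $\langle R(n,u)u,n\rangle=0$ for all $n\perp T$. Then $T=T_y\mathbb M$. In particular, $\mathbb M$ has no split leaf.*

*Proof* Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, with $\mathfrak p=T_y\mathbb M$. The algebra $\mathfrak g$ is simple and $R(a,b)a'=-[[a,b],a']$; see [26]. The hypotheses say that $\mathfrak h=[T,T]\oplus T$ is a subalgebra and that $[u,T^\perp]=0$.

Thus $[u,\mathfrak p]\subset[T,T]$, and invariance of the Killing form gives $[u,\mathfrak k]\subset T$. So $\mathfrak h$ contains every eigenspace of the diagonalizable operator $\operatorname{ad}u$ with nonzero eigenvalue. The subalgebra generated by these eigenspaces is normalized by them and by $\ker\operatorname{ad}u$. It is therefore a nonzero ideal, and $\mathfrak h=\mathfrak g$. □

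## 3 Main result

Let $\mathcal P(E)$ be the class of bifunctions $S:E\times E\to\mathbb R$ with $S(x,x)=0$ for which (EP) has a solution and the following conditions hold:

- (A1) $S$ is pseudomonotone, that is, $S(x,y)\ge0$ implies $S(y,x)\le0$;
- (A2) $S(x,\cdot)$ is convex and 1-Lipschitz for every $x\in E$;
- (A3) $S(\cdot,y)$ is upper semicontinuous for every $y\in E$.

Condition (L) is not assumed. A Lipschitz constant $G$ in (A2) is handled by passing to $S/G$ and $\varepsilon/G$.

A point $x\in E$ is an *$\varepsilon$-solution* if $S(x,y)\ge-\varepsilon$ for all $y\in E$. An *$(\varepsilon,\delta)$-solution* is a point of $E$ at distance at most $\delta$ from an $\varepsilon$-solution. We call $p\in E$ a *$\tau$-descent point for $y$* if

$$S(w,p)\le-\tau,\quad\forall w\in E\cap\bar B(y,\tau).$$

This property persists when $\tau$ is decreased.

**Algorithm 3.1** (Extragradient-like cutting algorithm for (EP))

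**Initialization:** Choose $\tau\in(0,D)$. Set $t=\tau/D$, $\theta=t\tau/2$ and $Q=E$.

**Iterative Steps:**

**Step 1** Let $y$ be a centerpoint of $Q$, and set $P=E$.

**Step 2** Let $p$ be a centerpoint of $P$. Compute $w=\gamma_{y,p}(t)$ and query $S(w,\cdot)$.

**Step 3** If $S(w,y)\ge\theta$, replace $Q$ by $\{q\in Q:S(w,q)\le\theta/2\}$ and go to Step 1.

**Step 4** Otherwise, replace $P$ by $\{q\in P:S(w,q)\le-\tau/2\}$. If $\operatorname{vol}P<V(\tau/2)$, stop and output $y$. If not, go to Step 2.

*Remark 1* The tolerance $\delta$ is needed already on an interval. Take $S(x,y)=F(x)(y-x)$, where $F$ is continuous and nondecreasing and equals $\pm1$ outside a very short subinterval. No fixed number of queries locates an arbitrarily short subinterval.

*Remark 2* On a curved manifold, $\langle F(x),\log_xy\rangle$ is generally not convex in $y$ [27], so $\mathcal P(E)$ does not contain every variational inequality. Up to scaling, it contains the bifunctions $\langle\Phi(f(x)),f(y)-f(x)\rangle$. Here $f:E\to\mathbb R^l$ has convex Lipschitz components, and $\Phi$ is a continuous pseudomonotone map on $\mathbb R^l$ that is nonnegative on $f(E)$.

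**Lemma 3.1** *For $S\in\mathcal P(E)$, Algorithm 3.1 stops after at most $C\ln^2(2D/\tau)$ queries, and its output has no $\tau$-descent point.*

*Proof* Let $s$ be a solution. By (A1), $S(w,s)\le0$ for all $w$, so $Q$ always contains $E\cap\bar B(s,\theta/2)$. Each cut in Step 3 removes the centerpoint $y$.

In Step 4 we have $S(w,y)<\theta$ and $0\le(1-t)S(w,y)+tS(w,p)$. Hence $S(w,p)>-\tau/2$, and the cut removes the centerpoint $p$. By Proposition 2.2, both the number of visits to Step 1 and the number of queries per visit are at most

$$1+(m+1)\ln\frac{\operatorname{vol}E}{V(\theta/2)}.$$

The query bound follows from (2).

All points $w$ queried for a given $y$ lie in $\bar B(y,\tau)$. If $y$ has a $\tau$-descent point $p^*$, then $P$ always contains $E\cap\bar B(p^*,\tau/2)$. So the algorithm cannot stop at $y$. □

*Remark 3* Suppose that (L) holds with $k_1=k_2=k$, and that $S(y,q)<-\varepsilon$. Put $\lambda=\min\{1,\varepsilon/(2kD^2)\}$ and $p=\gamma_{y,q}(\lambda)$. For $d(w,y)\le\tau$, condition (L) gives $S(w,p)\le\tau+k\tau^2-\lambda\varepsilon/2$. Hence $p$ is a $\tau$-descent point for $\tau=\lambda\varepsilon/8$. For fixed $\varepsilon$ and large $k$, the algorithm therefore uses $O(\ln^2k)$ queries on any Hadamard manifold. Our aim is to obtain descent points from the geometry instead of from (L).

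**Lemma 3.2** *Let $S\in\mathcal P(E)$ and $y\in E$.*

(1) *Let $0<\rho\le1/2$ with $\bar B(y,\rho)\subset\operatorname{int}E$, and let $n\in T_y\mathbb M$ be a unit vector. There is $x\in\bar B(y,\rho)$ with $\langle n,\log_yx\rangle\ge\rho^2$ such that*

$$S(x,q)\ge-|\langle n,\log_yq\rangle|-C\Bigl(\rho+\frac{[S(x,y)]_+}\rho\Bigr),\quad\forall q\in E.\tag{4}$$

(2) *Suppose that $y$ is not an $(\varepsilon,\delta)$-solution, where $\varepsilon$ is small enough in terms of $E$ and $\delta$. There is $x$ with $\bar B(x,c\varepsilon^2)\subset E$ and $S(x,y)\ge c\varepsilon^2$.*

*Proof* Let $A\subset T_y\mathbb M$ be compact and convex, with $\exp_yA\subset\operatorname{int}E$. To $a\in A$ assign the set of all $\hat\xi$, where $\xi$ is a subgradient of $S(x,\cdot)$ at $x=\exp_ya$. This map is bounded and has nonempty convex values. Its graph is closed by (A3).

Kakutani's theorem gives $a$ and $\hat\xi$ such that $a$ minimizes $\langle\hat\xi,\cdot\rangle$ on $A$. Since $\langle\hat\xi,a\rangle=-\langle\xi,\log_xy\rangle\ge-S(x,y)$, we obtain

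$$\langle\hat\xi,v\rangle\ge-S(x,y),\quad\forall v\in A.\tag{5}$$

Moreover, (1) and the subgradient inequality give

$$S(x,q)\ge\langle\hat\xi,\log_yq\rangle-C\|a\|,\quad\forall q\in E.\tag{6}$$

(1) Take $A=\{v:\|v\|\le\rho,\ \langle v,n\rangle\ge\rho^2\}$. Test (5) with $v=\rho^2n+\frac\rho2e$ for unit vectors $e\perp n$. This shows that the component of $\hat\xi$ orthogonal to $n$ has norm at most $C\rho+2[S(x,y)]_+/\rho$. Since $\|\hat\xi\|\le1+C\rho$, (4) follows from (6).

(2) Let $H=\operatorname{conv}(\log_yE)$, $v_0=\log_yx_0$ and $\lambda\in(0,1)$. Every point of $H_\lambda=(1-\lambda)H+\lambda v_0$ is the center of a ball of radius $c\lambda$ in $H$. Apply Lemma 2.3 with $t=c\lambda$. Every point of $\exp_y(tH_\lambda)$ is then the center of a ball of radius $c\lambda^2$ in $E$.

Take $A=tH_\lambda$. If $tD\le\delta$, the resulting $x$ is not an $\varepsilon$-solution, so $S(x,q)<-\varepsilon$ for some $q$. Test (5) with $v=t((1-\lambda)\log_yq+\lambda v_0)$ and use (6). We get $S(x,y)\ge t(\varepsilon-C\lambda)$. It remains to choose $\lambda$ as a small constant times $\varepsilon$. □

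**Lemma 3.3** *Let $S\in\mathcal P(E)$, let $y$ not be an $(\varepsilon,\delta)$-solution, and let $0<r\le\delta$. The compact convex set*

$$K_r(y)=\{q\in E:S(w,q)\le r\text{ for all }w\in E\cap\bar B(y,r)\}$$

*contains $y$, every solution, and every $x$ with $S(x,y)>r$. If it contains a closed ball of radius $2Dr/\varepsilon$, then the center is an $r$-descent point for $y$.*

*Proof* Let $w\in E\cap\bar B(y,r)$. Then $S(w,y)\le r$ by (A2). If $x$ is a solution or $S(x,y)>r$, then $S(x,w)\ge0$, so $S(w,x)\le0$. This proves the first assertion.

Let $p$ be the center of the ball, and choose $q$ with $S(w,q)<-\varepsilon$. Prolong $[q,p]$ by the length $2Dr/\varepsilon$ to a point $p'\in K_r(y)$. Then $p=\gamma_{p',q}(\lambda)$ with $\lambda\ge2r/\varepsilon$. Thus $S(w,p)\le r-\lambda\varepsilon\le-r$. □

**Theorem 3.4** *Assume that $\operatorname{int}E$ contains no split leaf, and let $\varepsilon,\delta>0$. There is $\tau>0$ such that, for every $S\in\mathcal P(E)$, each point of $E$ is an $(\varepsilon,\delta)$-solution or has a $\tau$-descent point. With this $\tau$, or any smaller one, Algorithm 3.1 finds an $(\varepsilon,\delta)$-solution of every $S\in\mathcal P(E)$ within $C\ln^2(2D/\tau)$ queries.*

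*Proof* The last assertion follows from the first and Lemma 3.1. We may assume that $\varepsilon$ is small. Suppose the first assertion fails. Then there are $S_j\in\mathcal P(E)$ and $y_j\to y$ such that $y_j$ is not an $(\varepsilon,\delta)$-solution for $S_j$ and has no $(1/j)$-descent point.

The convex 1-Lipschitz functions on $E$ bounded by $D$ form a compact space $\mathcal G$ under the uniform norm. Along a subsequence, the closures of the graphs $\{(x,S_j(x,\cdot)):x\in E\}$ converge in the Hausdorff metric to a compact set $\Gamma\subset E\times\mathcal G$. Put $U=E\cap B(y,\delta)$. Passing to the limit gives the following properties.

- (a) Every $x\in E$ occurs in some pair $(x,g)\in\Gamma$, and $g(x)=0$ for every such pair.
- (b) If $(x,g),(x',g')\in\Gamma$ and $g(x')>0$, then $g'(x)\le0$.
- (c) If $(x,g)\in\Gamma$ and $x\in U$, then $\min_Eg\le-\varepsilon$.
- (d) For every $p\in E$ there is $(y,g)\in\Gamma$ with $g(p)\ge0$.

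By convexity, (c) has the following consequence.

- (e) If $(x,g)\in\Gamma$, $x\in U$, and $g\le0$ on an open subset of $\mathbb M$ contained in $E$, then $g<0$ on that subset.

Define

$$W(z)=\{x\in E:g(z)>0\text{ for some }(x,g)\in\Gamma\},$$

$$\Sigma=\{z\in U:W(z)\text{ is nowhere dense in }\mathbb M\}.$$

If $z\in[z_0,z_1]$, then $W(z)\subset W(z_0)\cup W(z_1)$. Hence $\Sigma$ is convex. We will find a split leaf inside it.

*Step 1: $y\in\Sigma$.* By (a) and (b), every $g$ with $(y,g)\in\Gamma$ is nonpositive on the closed convex hull of $W(y)\cup\{y\}$. By (d) and (e), this hull has empty interior. So $W(y)$ is nowhere dense.

*Step 2: if $z_0\in\Sigma$ and $x\in W(z_0)$, then all points of $[z_0,x]$ close to $z_0$ lie in $\Sigma$.* Choose $(x,g)\in\Gamma$ with $g(z_0)>0$. Let $z\in[z_0,x]\cap U$ satisfy $g(z)>0$, and suppose $z\notin\Sigma$. Then there are $x_1,\dots,x_m\in W(z)$ such that the vectors $\log_zx_i$ form a basis.

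The closed convex hull $K$ of $z_0,x,x_1,\dots,x_m$ contains $z$. By Lemma 2.3 it has nonempty interior, and by convexity its interior points accumulate at $z$. Since $W(z_0)$ is nowhere dense, we can pick $z'\in(U\cap\operatorname{int}K)\setminus W(z_0)$ as close to $z$ as we wish.

Take $(z',g')\in\Gamma$. Then $g'(z_0)\le0$. If $z'$ is close enough to $z$, (b) also gives $g'\le0$ at $x,x_1,\dots,x_m$. Thus $g'\le0$ on $K$, while $g'(z')=0$. This contradicts (e).

*Step 3: $\Sigma$ has empty interior but contains a nontrivial segment in $\operatorname{int}E$.* If $\Sigma$ had interior points, Lemma 2.3 would give $z_0,\dots,z_m\in\Sigma$ whose closed convex hull $K$ has nonempty interior. A point of $U\cap\operatorname{int}K$ outside $\bigcup_iW(z_i)$ would then contradict (a) and (e).

Next, apply Lemma 3.2(2) to $S_j,y_j$ and pass to the limit. This gives $x\in W(y)\cap\operatorname{int}E$. Since $[x,y]\setminus\{y\}\subset\operatorname{int}E$, Steps 1 and 2 provide the segment.

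*Step 4: construction of the leaf.* By Step 3 and Proposition 2.1, there is a ball $B(z,r)\subset U\cap\operatorname{int}E$ with $z\in\Sigma$ such that

$$\mathcal L=\overline\Sigma\cap B(z,r)$$

is a convex totally geodesic submanifold contained in $\Sigma$, with $0<\dim\mathcal L<m$. A segment in $B(z,r)$ that begins with a nontrivial piece in $\mathcal L$ stays in $\mathcal L$. Hence Step 2 gives $W(z')\cap B(z,r)\subset\mathcal L$ for all $z'\in\mathcal L$. Equivalently,

$$(x,g)\in\Gamma,\quad x\in B(z,r)\setminus\mathcal L\quad\Longrightarrow\quad g\le0\text{ on }\mathcal L.\tag{7}$$

Let $n$ be a unit normal to $\mathcal L$ at $z$, and let $\rho>0$ be small. Apply Lemma 3.2(1) to $S_j$ at $z$ and let $j\to\infty$. We obtain $(x,g)\in\Gamma$ with $d(x,z)\le\rho$ and $\langle n,\log_zx\rangle\ge\rho^2$. In particular $x\notin\mathcal L$. By (7) and (4), $g\le0$ on $\mathcal L$ and $g\ge-|\langle n,\log_z\cdot\rangle|-C\rho$ on $E$.

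Letting $\rho\to0$ gives a pair $(z,g)\in\Gamma$ with

$$g=0\text{ on }\mathcal L,\qquad g\ge-|\langle n,\log_z\cdot\rangle|\text{ on }E.$$

By (c), Lemma 2.5 applies to $g$. It provides a parallel normal field $\nu$ with $R(\nu,u)u=0$ for all $u\in T\mathcal L$. As $\nu(z)$ is a descent direction of $g$, we have $\langle\nu(z),n\rangle\ne0$.

The parallel normal fields with this curvature property form a linear space. Since $n$ was arbitrary, their values at $z$ fill the normal space. Therefore $\mathcal L$ is a split leaf, a contradiction. □

Theorem 3.4 gives no estimate of $\tau$. On irreducible symmetric spaces, $\tau$ can be taken to be a power of $\varepsilon$.

**Theorem 3.5** *Let $\mathbb M$ be an irreducible symmetric space of noncompact type, $E\subset\mathbb M$ a convex body, and $\delta>0$. There are $b,\varepsilon_0>0$, depending only on $E$ and $\delta$, such that the conclusion of Theorem 3.4 holds with $\tau=\varepsilon^b$ for all $\varepsilon\le\varepsilon_0$. Consequently, for $\varepsilon\le1/2$, Algorithm 3.1 finds an $(\varepsilon,\delta)$-solution of every $S\in\mathcal P(E)$ within $C(E,\delta)\ln^2(1/\varepsilon)$ queries.*

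*Proof* Constants may now depend on $\delta$. In Steps 1–3 we prove the first assertion for points $y$ with $\bar B(y,\varepsilon^5)\subset E$.

Suppose it fails for such points. Then there are $\varepsilon_j\to0$, bifunctions $S_j$ and points $y_j$ with $\bar B(y_j,\varepsilon_j^5)\subset E$, such that $y_j$ is not an $(\varepsilon_j,\delta)$-solution and has no $r_j$-descent point, where $r_j=\varepsilon_j^{\,j}$.

Call a sequence *negligible* if it is $O(\varepsilon_j^a)$ for every $a$, and *moderate* if it is eventually bounded below by some power of $\varepsilon_j$. Every nonnegative sequence has a subsequence of one of these kinds. We pass to subsequences freely and omit the index $j$.

*Step 1: a subspace.* Let $s$ be a solution and write $\log_ys=\ell u$ with $\|u\|=1$. Then $\ell>\delta$. Put $\Lambda=\log_yK_r(y)$. This set is star-shaped about $0$ and contains $\ell u$.

Choose $a_1,\dots,a_m\in\Lambda$ successively, with $a_i$ at maximal distance $\omega_i$ from $\operatorname{span}(a_1,\dots,a_{i-1})$. Then $\omega_1\ge\dots\ge\omega_m$ and $\omega_1>\delta$. The simplex $\operatorname{conv}(0,a_1,\dots,a_m)$ has inradius at least $c\omega_m^m$. By Lemmas 2.3 and 3.3, $\omega_m$ is negligible.

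We may therefore fix $l$ with $1\le l<m$ such that $\omega_l$ is moderate and $\omega:=\omega_{l+1}$ is negligible. Put $T=\operatorname{span}(a_1,\dots,a_l)$. All of $\Lambda$ lies within distance $\omega$ of $T$. Unit vectors of $T$ are combinations of $a_1,\dots,a_l$ with coefficients $O(\omega_l^{-l})$.

*Step 2: $T$ is almost invariant under the curvature tensor.* Denote by $\perp$ the component orthogonal to $T$. For $a,a'\in\Lambda$ and $0<t\le1$, the geodesic equation in normal coordinates shows that the midpoint of $\exp_y(ta)$ and $\exp_y(ta')$ has logarithm

$$\frac t2(a+a')+\frac{t^3}{12}R(a,a')(a'-a)+O(t^4).\tag{8}$$

This vector lies in $\Lambda$. So $\|(R(a,a')(a'-a))^\perp\|\le C(t+\omega/t^3)$, which is negligible for a suitable $t$. Replacing $a$ by $a/2$ and taking a linear combination, we find that

$$\eta_1:=\sup_{a,a'\in\Lambda}\|(R(a,a')a')^\perp\|$$

is negligible.

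Now substitute for $a'$ the vector (8) formed from two elements $a',a''\in\Lambda$. This gives

$$\|(R(a,a'+a'')(a'+a''))^\perp\|\le C(t^2+\eta_1/t^2),$$

which is again negligible for a suitable $t$. Hence $(R(a,a')a''+R(a,a'')a')^\perp$ is negligible. The first Bianchi identity gives

$$3R(a,a')a''=\bigl(R(a,a')a''+R(a,a'')a'\bigr)-\bigl(R(a',a)a''+R(a',a'')a\bigr).$$

By multilinearity and Step 1, we conclude that

$$(R(a,a')a'')^\perp\text{ is negligible, uniformly for unit vectors }a,a',a''\in T\cup\{u\}.\tag{9}$$

*Step 3: the curvature between $u$ and $T^\perp$ tends to zero.* Put $R_u=R(\cdot,u)u$. Suppose that the compression of $R_u$ to $T^\perp$ has a unit eigenvector $n$ with eigenvalue at most $-2\mu_0^2$, where $\mu_0>0$ does not depend on $j$. By (9) and the symmetry of $R_u$, the vector $n$ is an eigenvector of $R_u$ up to a negligible error. Its component in the eigenspaces of $R_u$ with eigenvalues greater than $-\mu_0^2$ is therefore negligible.

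Apply Lemma 3.2(1) with the negligible radius $\rho=(\omega+r)^{1/4}$. The resulting $x$ satisfies $\langle n,\log_yx\rangle\ge\rho^2>\omega$, so $x\notin K_r(y)$. By Lemma 3.3, $S(x,y)\le r$. For $g=S(x,\cdot)$ we thus have

$$g\le r\text{ on }[y,s],\qquad g\ge-|\langle n,\log_y\cdot\rangle|-C\rho\text{ on }E,\tag{10}$$

and $g(q)<-\varepsilon$ for some $q\in E$.

Let $F(p)$ be the midpoint of $s$ and $\gamma_{y,p}(1/2)$. The map $F$ is smooth and $\frac14$-Lipschitz, sends $E$ into $E$, and fixes $z=\gamma_{y,s}(2/3)$. Convexity gives $g(F(p))-r\le(g(p)-r)/4$. For $0<t\le1$, the points $q_i=F^i(\gamma_{z,q}(t))$ therefore satisfy

$$g(q_i)\le r-4^{-i}t\varepsilon.\tag{11}$$

Since $F$ is a smooth contraction, $q_i$ is within $Ct^2$ of $\exp_z(t\,dF_z^{\,i}\log_zq)$, uniformly in $i$.

Identify $T_z\mathbb M$ with $T_y\mathbb M$ by parallel transport. The curvature tensor is parallel, so the Jacobi equation along $[y,s]$ has constant coefficients. On the eigenspace of $R_u$ with eigenvalue $-\mu^2$, the maps $dF_z$ and $(d\log_y)_z$ are multiplication by

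$$\frac1{4\cosh^2(\mu\ell/3)}\qquad\text{and}\qquad\frac{2\mu\ell/3}{\sinh(2\mu\ell/3)}\le1,$$

respectively. Also, $|\langle n,\log_yz\rangle|\le\omega$. With $\vartheta=\cosh^{-2}(\mu_0\delta/3)<1$, it follows that

$$|\langle n,\log_yq_i\rangle|\le4^{-i}tD\vartheta^i+Ct^2+\eta_2,\tag{12}$$

where $\eta_2$ is negligible and independent of $i$ and $t$.

Combining (10)–(12) gives $4^{-i}t(\varepsilon-D\vartheta^i)\le Ct^2+\eta_3$, where $\eta_3>0$ is negligible. Take $t=\sqrt{\eta_3}$ and the least $i$ with $D\vartheta^i\le\varepsilon/2$. Then $4^{-i}\varepsilon\le C\sqrt{\eta_3}$. Since $i=O(\ln(1/\varepsilon))$, the left side is moderate, which is impossible.

Thus the compression of $R_u$ to $T^\perp$ tends to zero. By this and (9), a limit of $(y,T,u)$ satisfies the hypotheses of Lemma 2.6 with $\dim T=l<m$. This contradiction proves the assertion for points with $\bar B(y,\varepsilon^5)\subset E$.

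*Step 4: arbitrary points.* Let $y\in E$ not be an $(\varepsilon,\delta)$-solution, with $\varepsilon$ small. Lemma 3.2(2) gives $x$ with $\bar B(x,\beta)\subset E$ and $S(x,y)\ge\beta$, where $\beta=c\varepsilon^2$. By Lemma 2.3, there is $z\in[y,x]$ with $d(y,z)\le\beta/2$ and $\bar B(z,c\beta^2)\subset E$.

The point $z$ is not an $(\varepsilon,\delta/2)$-solution. By Steps 1–3 with $\delta/2$ in place of $\delta$, it has a $\tau$-descent point $p$, where $\tau=\varepsilon^{b'}$ and we may take $b'\ge5$.

Put $t=\tau/(2D)$ and $w_0=\gamma_{z,p}(t)$. Every $w\in\bar B(w_0,t\tau/2)$ lies in $\bar B(z,\tau)\subset E$ and satisfies

$$-t\tau/2\le S(w,w_0)\le(1-t)S(w,z)-t\tau.$$

Hence $S(w,z)\ge t\tau/2$. Furthermore, $S(x,w)\ge\beta/2-\tau>0$, so $S(w,x)\le0$. Convexity on $[y,x]$ now gives $S(w,y)\ge t\tau/2$.

By Lemma 3.3, $K_r(y)$ contains $\bar B(w_0,t\tau/2)$ for $r=\varepsilon\tau^2/(8D^2)$, and $w_0$ is an $r$-descent point for $y$. The first assertion follows with $b=2b'+2$. Lemma 3.1, applied with tolerance $\min\{\varepsilon,\varepsilon_0\}$, gives the query bound. □

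## 4 Lower bound and examples

In this section an algorithm may be adaptive and randomized. It knows $\mathbb M$, $E$ and the class of bifunctions, and it learns about $S$ only through queries $x\mapsto S(x,\cdot)$.

**Theorem 4.1** *Assume that $\operatorname{int}E$ contains a split leaf. There are $\varepsilon,\delta,c_0>0$ such that the following holds for all large $k$. Suppose that an algorithm makes at most $N$ queries and finds an $(\varepsilon,\delta)$-solution with probability at least $2/3$ for every $S\in\mathcal P(E)$ satisfying (L) with $k_1=k_2=k$. Then $N\ge c_0\ln k$.*

*Proof* Let $\mathcal L$ be the leaf, $\nu_1,\dots,\nu_l$ its normal frame, and $o\in\mathcal L$. Constants may depend on these data.

*Step 1: convex functions that vanish on the leaf.* Near $o$, use the coordinates $(p,w)\mapsto\exp_p(\sum_iw_i\nu_i(p))$, where $p\in\mathcal L$ and $w\in\mathbb R^l$. On $\mathcal L$, the field $\nabla w_i=\nu_i$ is parallel. Hence the mixed $(p,w)$-block of $\nabla^2w_i$ is $O(|w|)$.

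Along a unit-speed geodesic $\gamma$ of $\mathcal L$, each $\nu_i$ is a Jacobi field. For fixed $w$, the curve $t\mapsto(\gamma(t),w)$ therefore has covariant acceleration $O(|w|^2)$. Since $w_i$ is constant on this curve, the $(p,p)$-block of $\nabla^2w_i$ is $O(|w|^2)$. So there is a constant $A$ such that, near $o$,

$$|\nabla^2w_i(X,X)|\le A\,\Xi(X),\qquad\text{where }\Xi(X)=|w|^2\|X\|^2+|dw(X)|^2.$$

Let $\psi=(1+d^2(o,\cdot))|w|^2$. The Hessian of $d^2(o,\cdot)$ is at least twice the metric. The product rule then gives $\nabla^2\psi\ge(2-O(r))\,\Xi$ on $\bar B(o,2r)$.

Fix $r$ so small that this ball lies in $\operatorname{int}E$ and that, on it, $\psi\le2|w|^2$ and the functions

$$\phi_{\pm i}=\tfrac12(\pm w_i+A\psi),\quad i=1,\dots,l,$$

are convex and 1-Lipschitz. Extend them to $\mathbb M$ by $x\mapsto\min_{z\in\bar B(o,2r)}\{\phi_{\pm i}(z)+d(z,x)\}$. The extensions are also convex and 1-Lipschitz.

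*Step 2: the bifunctions.* Choose $p_+,p_-\in\mathcal L$ with midpoint $o$ and $d(p_+,p_-)=r$. Let $\eta>0$ be small and put $h=\eta^{3/2}$. For $b\in[-\eta,\eta]^l$ and $p_*\in\{p_+,p_-\}$, define

$$f_{\pm i}=\phi_{\pm i}\mp\frac{b_i}2,\qquad f_0=h\Bigl(1+\frac{d(\cdot,p_*)}D\Bigr),\qquad f_\infty=4\bigl(d(\cdot,o)-r\bigr).$$

These convex functions have Lipschitz constants $\lambda_{\pm i}=1$, $\lambda_0=h/D$ and $\lambda_\infty=4$.

Write $f=(f_\alpha)$, and let $\pi(x)$ be the Euclidean projection of $2f(x)/h$ onto the probability simplex. Call $\alpha$ *active* at $x$ if $\pi_\alpha(x)>0$. An active index satisfies

$$f_\alpha(x)>\max_{\alpha'}f_{\alpha'}(x)-h/2\ge h/2.\tag{13}$$

For small $\eta$, only $\infty$ is active outside $B(o,2r)$. Set

$$S(x,y)=\sum_\alpha\mu_\alpha(x)\bigl(f_\alpha(y)-f_\alpha(x)\bigr),\qquad\mu_\alpha=\frac{\pi_\alpha}{\sum_{\alpha'}\lambda_{\alpha'}\pi_{\alpha'}}.$$

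Conditions (A2) and (A3) hold by construction.

We have $\pi(x)=\nabla\Psi(f(x))$, where $\Psi(a)=\max_\pi\{\langle\pi,a\rangle-h|\pi|^2/4\}$ and the maximum is over the simplex. The function $\Psi$ is convex, differentiable and nondecreasing in each coordinate. If $S(x,y)\ge0$, then $\Psi(f(y))\ge\Psi(f(x))$, and this implies $S(y,x)\le0$. So (A1) holds. A minimizer of $\Psi\circ f$ on $E$ solves (EP), and hence $S\in\mathcal P(E)$.

The functions $\mu_\alpha$ are $Ch^{-3}$-Lipschitz, and

$$S(x,z)-S(x,y)-S(y,z)=\sum_\alpha\bigl(\mu_\alpha(x)-\mu_\alpha(y)\bigr)\bigl(f_\alpha(z)-f_\alpha(y)\bigr).$$

Thus (L) holds with $k_1=k_2=C\eta^{-9/2}$.

*Step 3: approximate solutions determine $p_*$.* The indices $+i$ and $-i$ are never both active. Otherwise, averaging (13) for these two indices would give $|w-b|_\infty<h$ and $A\psi>h$. But the first inequality implies $A\psi\le2Al(\eta+h)^2<h$ for small $\eta$.

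Fix $\beta>0$ with $\beta\sqrt l\le r/8$ and $2Al\beta\le1/4$, and assume $\eta\le\beta/4$. Let $d(x,p_*)\ge r/4$. Choose $\sigma\in\{\pm1\}^l$ so that no index $-\sigma_ii$ is active at $x$. Let $q$ be the point with coordinates $(p_*,-\beta\sigma)$. Then $d(q,p_*)\le r/8$, and the active indices behave as follows.

- If $\sigma_ii$ is active, then $f_{\sigma_ii}(q)\le\frac12(-\beta+\eta+2Al\beta^2)\le-\beta/4$, whereas $f_{\sigma_ii}(x)>0$.
- For the index $0$, we have $(f_0(q)-f_0(x))/\lambda_0\le-r/8$.
- If $\infty$ is active, then $d(x,o)>r$, so $(f_\infty(q)-f_\infty(x))/\lambda_\infty\le-3r/8$.

The value $S(x,q)$ is a convex combination of the quotients $(f_\alpha(q)-f_\alpha(x))/\lambda_\alpha$ over active indices. Therefore $S(x,q)\le-\beta/4$.

Put $\varepsilon=\beta/5$ and $\delta=r/4$. Every $(\varepsilon,\delta)$-solution lies in $B(p_*,r/2)$, and the two possible balls are disjoint.

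*Step 4: few queries do not reveal $p_*$.* Draw $b$ and $p_*$ independently and uniformly. Call a point $x$ *good for $b$* if the largest of the $2l+1$ numbers $f_{\pm i}(x),f_\infty(x)$ exceeds the others by at least $h/2$ and is at least $3h$. By (13), only that index is then active. The answer to a query at $x$ is then independent of $p_*$ and is one of the $2l+1$ functions

$$\phi_{\pm i}-\phi_{\pm i}(x),\qquad d(\cdot,o)-d(x,o).\tag{14}$$

A fixed $x$ fails to be good with probability at most $Ch/\eta=C\sqrt\eta$. To see this, note that the difference of any two of the $2l+1$ numbers is affine in $b$, with some coefficient of modulus at least $1/2$. Their maximum is at least $|w_1(x)-b_1|/2$ inside $B(o,2r)$, and at least $4r$ outside.

Fix the random choices of the algorithm, and consider all runs in which every answer has the form (14). Together these runs query at most $N(2l+1)^N$ points, and this set of points does not depend on $b$ or $p_*$. If all of them are good for $b$, then the runs for $p_+$ and $p_-$ coincide, and at least one fails.

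Averaging gives a success probability of at most

$$\frac12+CN(2l+1)^N\sqrt\eta.$$

Choose $\eta$ so that $C\eta^{-9/2}=k$ in Step 2. For large $k$, a success probability of $2/3$ forces $N\ge c_0\ln k$. □

Theorems 3.4 and 4.1 together give the dichotomy.

**Corollary 4.2** *For a convex body $E$ in a Hadamard manifold, the following statements are equivalent.*

1. *The interior of $E$ contains no split leaf.*
2. *For all $\varepsilon,\delta>0$, some deterministic algorithm with a bounded number of queries finds an $(\varepsilon,\delta)$-solution of every $S\in\mathcal P(E)$.*
3. *For all $\varepsilon,\delta>0$, some randomized algorithm with a bounded number of queries does so with probability at least $2/3$ for every $S\in\mathcal P(E)$ that satisfies (L) with some constants.*

*Example 4.1* A symmetric Hadamard manifold of dimension at least two is either a product or irreducible of noncompact type. For small $\varepsilon$ and $\delta$, the query complexity of $\mathcal P(E)$ is infinite in the first case and at most $C(E,\delta)\ln^2(1/\varepsilon)$ in the second.

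For $n\ge2$, the positive definite $n\times n$ matrices of determinant one, with the affine-invariant metric, belong to the second case. The full positive definite cone is their product with a line and belongs to the first.

*Example 4.2* The orthant $\mathbb R^m_{++}$ with the logarithmic metric, the test space of [7], is isometric to $\mathbb R^m$. Let $m\ge2$, and fix $E$ and sufficiently small $\varepsilon,\delta$. By Theorem 4.1 and Remark 3, the number of queries under (L) with a large constant $k$ lies between constant multiples of $\ln k$ and $\ln^2k$. No stepsize rule can remove the dependence on $k$.

*Example 4.3* On a Hadamard surface, a split leaf is a geodesic arc along which the Gaussian curvature vanishes. The metric $dy^2+(1+y^4)^2dx^2$ on $\mathbb R^2$ has curvature $-12y^2/(1+y^4)$, so it has no flat open subset. Nevertheless, the statements of Corollary 4.2 fail exactly when $\operatorname{int}E$ meets the geodesic $y=0$.

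## 5 Conclusions

For pseudomonotone bifunctions satisfying (A1)–(A3) on a convex body, split leaves are the only obstruction to query bounds that are free of Lipschitz-type constants. When there is no split leaf, the geometry supplies the descent points that are ordinarily obtained from (L). On irreducible symmetric spaces this gives a bound of order $\ln^2(1/\varepsilon)$. The constants in Theorems 3.4 and 3.5 come from compactness arguments, and their dependence on $\delta$ and on the dimension is not determined here.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
2. Colao, V., López, G., Marino, G., Martín-Márquez, V.: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. **388**, 61–77 (2012)
3. Bento, G.C., Cruz Neto, J.X., Melo, I.D.L.: Combinatorial convexity in Hadamard manifolds: existence for equilibrium problems. J. Optim. Theory Appl. **195** (2022)
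4. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Norwell (2003)
5. Tran, D.Q., Dung, M.L., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
6. Cruz Neto, J.X., Santos, P.S.M., Soares, P.A. Jr.: An extragradient method for equilibrium problems on Hadamard manifolds. Optim. Lett. **10**, 1327–1336 (2016)
7. Chen, J., Liu, S.: Extragradient-like method for pseudomonotone equilibrium problems on Hadamard manifolds. J. Inequal. Appl. (2020)
8. Fan, J., Tan, B., Li, S.: An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds. arXiv:2005.10444
9. Sharma, S., Gautam, P., Reich, S.: Regularized extragradient methods for solving equilibrium problems on Hadamard manifolds. arXiv:2506.22391
10. Després, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563
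11. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J., Tao, M.: Extragradient type methods for Riemannian variational inequality problems. In: AISTATS (2024)
12. Roux, C., Martínez-Rubio, D., Pokutta, S.: Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381
13. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959
14. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184
15. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815
16. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
17. Rusciano, A.: A Riemannian corollary of Helly's theorem. J. Convex Anal. **27** (2020)
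18. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. In: FOCS (2026)
19. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
20. Lytchak, A., Petrunin, A.: About every convex set in any generic Riemannian manifold. arXiv:2103.15189
21. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
22. Sakai, T.: Riemannian Geometry. Am. Math. Soc., Providence (1996)
23. Udrişte, C.: Convex Functions and Optimization Methods on Riemannian Manifolds. Kluwer, Dordrecht (1994)
24. Cheeger, J., Gromoll, D.: On the structure of complete manifolds of nonnegative curvature. Ann. Math. **96**, 413–443 (1972)
25. Ivanov, S.: On Helly's theorem in geodesic spaces. Electron. Res. Announc. Math. Sci. **21**, 109–112 (2014)
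26. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
27. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. **170**, 1068–1074 (2016)
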